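# Exact exponents for spectral estimation and interpolation of nearly band-limited series with missing observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary series whose spectral density is of order one on a single band, occupying a fraction $b$ of the frequencies, and of small order $\varepsilon$ elsewhere. Observations are deleted by a quasi-Bernoulli process independent of the series, for instance an i.i.d. sequence or a two-state Markov chain with positive transitions. We show that one explicit number $\alpha$, computed from $b$ and the law of the gaps, governs three problems, up to $o(1)$ in the exponents. When $b$ exceeds the observation probability, the smallest eigenvalue of the covariance matrix of the observed band-limited signal is $N^{-1/\alpha}$. The mean square error of the best linear interpolation is $\varepsilon^{\min(1,\alpha_-)}$. For linear processes with weakly dependent innovations and a spectrum that is Lipschitz off the band, the lowest spectral level that can be estimated at the frequency farthest from the band is $N^{-1/\min(2,\alpha_+)}$. In particular, the level $N^{-1/2}$ reached by Parzen's periodogram can be improved by a power of $N$ exactly when $b$ is below an explicit critical bandwidth.

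## 1. Introduction

The spectrum of a time series often ranges over many orders of magnitude. With a complete record of length $N$ this is a minor difficulty, because a data taper reduces the leakage from a strong band below any power of $N$. Missing values destroy the cancellations on which a taper relies. It is then natural to ask how much of the weak part of the spectrum can still be measured, and how accurately the gaps can be filled.

Parzen (1963) described an incomplete record as a product $Y_t=C_tX_t$ and estimated each autocovariance from the available pairs. The resulting spectral estimators were studied by Scheinok (1965), Bloomfield (1970), Dunsmuir and Robinson (1981) and Efromovich (2014). Bahamonde, Doukhan and Moulines (2010), our starting point, allow both $X$ and $C$ to be weakly dependent and obtain limit theorems at rate $N^{-1/2}$ for linear functionals of Parzen's periodogram. This rate concerns absolute error. It gives no information about a spectral level below $N^{-1/2}$, and it does not say whether another method could measure such a level.

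The question leads to the small eigenvalues of the covariance matrix of the observed values. For consecutive times, their exponential decay was found by Slepian (1978); see also Barnett (2022). Ferreira (1994) related such eigenvalues to the stability of interpolation. In the absence of noise, recovery is decided by comparing bandwidth with sampling density (Beutler, 1966; Beurling and Malliavin, 1967; for recent developments, Ghosh, 2015, and Bertolini et al., 2026). Randomly thinned Toeplitz matrices also occur in Tulino et al. (2007). Large noise amplification under random sampling, even when the density condition holds, was observed numerically by Nordio, Chiasserini and Viterbo (2008) and by Haikin and Zamir (2016). To our knowledge, the exponent governing the small eigenvalues was not known even for independent deletions.

We determine this exponent for a single band and derive its statistical consequences. If each value is observed independently with probability $p$, put

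$$
\Theta(\beta)=\int_0^1\frac{p\,dx}{p+(1-p)\tan^{2\beta}(\pi x/4)},
$$

and define $\alpha\in\mathbb R$ by $\Theta(\alpha)=b$. The formula for dependent gaps is (2) below. Under the assumptions of Theorems 2 and 4, and up to $o(1)$ in the exponents, there are four regimes.

| Bandwidth | Interpolation error | Lowest estimable level at the frequency farthest from the band |
|---|---|---|
| $b\le\Theta(-1)$ | $\varepsilon$ | below every power of $N$ |
| $\Theta(-1)<b\le p$ | $\varepsilon^{-\alpha}$ | below every power of $N$ |
| $p<b<\Theta(2)$ | no power decay | $N^{-1/\alpha}$ |
| $b\ge\Theta(2)$ | no power decay | $N^{-1/2}$ |

When half of the values are deleted independently, the three critical bandwidths are about $0.182$, $0.5$ and $0.897$.

The intermediate regimes are produced by rare stretches of logarithmic length. Unusually sparse stretches dominate the interpolation error. Unusually dense stretches carry the information about the weak part of the spectrum, and our estimator is built on them. Tapers adapted to the observation times go back to Bronez (1988) and Chave (2019). The rare-event mechanism is of the kind known as Lifshitz tails (Pastur and Figotin, 1992). The main step here is a sharp inequality, which shows that no arrangement of the observations produces a small eigenvalue at a lower entropy cost than one explicit profile.

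Section 2 gives the assumptions and defines $\alpha$. Section 3 states the results on eigenvalues and interpolation, Section 4 the two estimates behind them, and Section 5 the minimax theorem. Proofs are in Section 6 and examples in Section 7.

## 2. Notations and main assumptions

Let $(X_t)_{t\in\mathbb Z}$ be real, centred and second-order stationary, with

$$
\gamma(\ell)=\mathbb E X_0X_\ell=\int e^{i\ell\lambda}f(\lambda)\,dm,\qquad dm=\frac{d\lambda}{2\pi}\ \text{ on }[-\pi,\pi].
$$

Let $(C_t)$ be a stationary $\{0,1\}$-valued process, independent of $X$, with $p=\mathbb EC_0\in(0,1)$. The data are $(C_t,C_tX_t)_{1\le t\le N}$. Put $\mathcal O=\{t:C_t=1\}$ and $\mathcal O_N=\mathcal O\cap[1,N]$.

For $0<b<1$ let $A_b=[-\pi b,\pi b]$. For $v\in\ell^2(\mathbb Z)$ write $\hat v(\lambda)=\sum_tv_te^{it\lambda}$. If $S\subset\mathbb Z$ is finite,

$$
T_b(S)=\Big(\frac{\sin\pi b(t-s)}{\pi(t-s)}\Big)_{s,t\in S}
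$$

is the matrix of the form $v\mapsto\int_{A_b}|\hat v|^2dm$ on $\mathbb C^S$. Its eigenvalues lie in $(0,1)$. The smallest is denoted $\mu_b(S)$, with $\mu_b(\emptyset)=1$. It is non-increasing in $S$.

We write $x_\pm=\max(\pm x,0)$. The letter $K$ denotes constants that do not depend on $N$ or $\varepsilon$ and may change from line to line.

### 2.1 Dependence of the gaps

Throughout, $C$ is *quasi-Bernoulli*: for some $Q\ge1$, all $E\in\sigma(C_t,t\le0)$ and all $E'\in\sigma(C_t,t\ge1)$,

$$
Q^{-1}\mathbb P(E)\mathbb P(E')\le\mathbb P(E\cap E')\le Q\,\mathbb P(E)\mathbb P(E').\tag{Q}
$$

We use the following consequence several times. If an event concerning one block of times has probability at least $\pi_0$, then the number of its occurrences in $J$ successive disjoint blocks stochastically dominates a binomial $(J,\pi_0/Q)$ variable.

### 2.2 The exponent

Let $S_n=C_1+\dots+C_n$. By (Q), the sequence $\log\mathbb Ee^{uS_n}$ is additive in $n$ up to an error $\log Q$. Hence $\Lambda(u)=\lim n^{-1}\log\mathbb Ee^{uS_n}$ exists, is convex, and satisfies

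$$
|\log\mathbb Ee^{uS_n}-n\Lambda(u)|\le\log Q.\tag{1}
$$

With $\Lambda'$ the right derivative, define

$$
\Theta(\beta)=\frac2\pi\int_0^\infty\frac{\Lambda'(2\beta u)}{\cosh u}\,du,\qquad I(\rho)=\sup_{u\ge0}\{u\rho-\Lambda(u)\}.\tag{2}
$$

The function $I$ is finite and nonnegative on $[0,1]$, and $I(0)=0$.

**Lemma 1.** *The function $\Theta$ is a continuous increasing bijection from $\mathbb R$ onto $(0,1)$, and $\Theta(0)=p$. Replacing $C$ by $1-C$ replaces $\Theta(\beta)$ by $1-\Theta(-\beta)$.*

**Definition.** The exponent of the band $A_b$ is $\alpha=\Theta^{-1}(b)$. It has the sign of $b-p$.

## 3. Limit theorems

Let $\mathcal N_N(\varepsilon)$ be the number of eigenvalues of $(\gamma(t-s))_{s,t\in\mathcal O_N}$ that do not exceed $\varepsilon$, and let $\mu_N$ be the smallest eigenvalue. Fix $K_0\ge1$.

**Theorem 1.** *Assume (Q), $b>p$ and $K_0^{-1}1_{A_b}\le f\le K_01_{A_b}$. For every $\delta>0$ and all sufficiently small $\varepsilon$,*

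$$
\mathbb E\,\mathcal N_N(\varepsilon)\le N\varepsilon^{\alpha-\delta}\quad(N\ge1),\qquad
\mathbb E\,\mathcal N_N(\varepsilon)\ge N\varepsilon^{\alpha+\delta}\quad\big(N\ge(\log\varepsilon)^2\big).
$$

*Moreover, $\log\mu_N/\log N\to-1/\alpha$ almost surely.*

Integrating the first inequality gives

$$
\mathbb E\operatorname{tr}T_b(\mathcal O_N)^{-\beta}\le KN\qquad(0\le\beta<\alpha).\tag{3}
$$

Next, given $C$, let $\hat X_0$ be the best linear approximation of $X_0$ from $(X_t)_{t\in\mathcal O}$, with $f$ known. Put $\mathcal E(f)=\mathbb E(X_0-\hat X_0)^2$, the expectation being over both $X$ and $C$. If $X$ is Gaussian, no nonlinear method does better.

**Theorem 2.** *Assume (Q) and $K_0^{-1}(1_{A_b}+\varepsilon)\le f_\varepsilon\le K_0(1_{A_b}+\varepsilon)$. As $\varepsilon\to0$,*

$$
\mathcal E(f_\varepsilon)=\varepsilon^{\min(1,\alpha_-)+o(1)}.
$$

*If $b<\Theta(-1)$, then $K^{-1}\varepsilon\le\mathcal E(f_\varepsilon)\le K\varepsilon$.*

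**Remark 1.** The noise amplification $\mathcal E(f_\varepsilon)/\varepsilon$ is bounded for $b<\Theta(-1)$ and diverges for $b>\Theta(-1)$. Thus mean square stability is lost strictly before the bandwidth reaches the sampling density $p$.

## 4. Entropy and filters

The first estimate is deterministic. It bounds the smallest eigenvalue of an arbitrary set of times by the entropy of its local densities.

**Theorem 3.** *Let $\beta>0$ satisfy $\Theta(\beta)<b$. Let $h,J\ge1$ be integers, let $S\subset\{1,\dots,hJ\}$, and put $\rho_j=h^{-1}|S\cap((j-1)h,jh]|$. Then*

$$
\log\frac1{\mu_b(S)}\le\frac h\beta\sum_{j=1}^JI(\rho_j)+Kh\log(hJ+1),
$$

*where $K$ depends only on $b-\Theta(\beta)$.*

The second estimate goes in the opposite direction. Call a real unit vector $v$ a *$(b,\varepsilon,\tau)$-filter* if

$$
\int_{A_b}|\hat v|^2dm\le\varepsilon,\qquad\int_{|\lambda|\le\pi-\tau}|\hat v|^2dm\le\tau .
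$$

Put $M_\varepsilon=\lceil|\log\varepsilon|^{3/2}\rceil$.

**Proposition 1.** *Assume (Q). Let $\tau>0$, and let $\beta>0$ satisfy $\Theta(\beta)>b$. For all sufficiently small $\varepsilon$, the set $\mathcal O\cap[1,M_\varepsilon]$ supports a $(b,\varepsilon,\tau)$-filter with probability at least $\varepsilon^\beta$.*

## 5. Spectral estimation

We now assume that

$$
X_t=\sum_{j\in\mathbb Z}\psi_j\xi_{t-j},\qquad f=|\hat\psi|^2,\qquad\sum_{i,j,k}|\operatorname{cum}(\xi_0,\xi_i,\xi_j,\xi_k)|\le K_4,\tag{4}
$$

where $\psi\in\ell^2$ is real and $\xi$ is real, centred, uncorrelated, fourth-order stationary and of unit variance. The innovations need not be independent, and the filter need not be causal. The constant $K_4\ge0$ is fixed.

Let $\mathcal F(\varepsilon)$ be the class of processes (4) with $f\le1$ and

$$
f(\lambda)\le\varepsilon,\qquad|f(\lambda)-f(\pi)|\le\varepsilon(\pi-|\lambda|)\qquad(\lambda\notin A_b).
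$$

Let $\mathcal F_0(\varepsilon)$ be the subclass in which $f$ is constant off $A_b$. No smoothness is required inside the band. For either class $\mathcal G$, the minimax error relative to the level $\varepsilon$ is

$$
\mathcal R_N(\mathcal G)=\varepsilon^{-1}\inf_{\hat f}\sup_{\mathcal G}\mathbb E|\hat f-f(\pi)|.
$$

The infimum is over all functions of the data. They may depend on $b$, $\varepsilon$ and the law of $C$.

**Theorem 4.** *Assume (Q). Put $\kappa=\min(2,\alpha_+)$, and let $\varepsilon=N^{-r}$ with $r>0$ fixed.*

*(a) If $r\kappa<1$, then $\mathcal R_N(\mathcal F(\varepsilon))\to0$. If $r\kappa>1$, then $\liminf\mathcal R_N(\mathcal F(\varepsilon))>0$.*

*(b) For every $r>0$,*

$$
\mathcal R_N(\mathcal F_0(\varepsilon))=N^{-(1-r\kappa)_+/2+o(1)}.
$$

*The lower bounds hold already for Gaussian processes. When $b\ge\Theta(2)$, the upper bounds are attained by smoothing Parzen's periodogram.*

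**Remark 2.** The effective sample size for measuring a level $\varepsilon$ is therefore $N\varepsilon^\kappa$, up to a factor $N^{o(1)}$. Some level $N^{-r}$ with $r>1/2$ can be measured if and only if $b<\Theta(2)$.

**Remark 3.** Replacing $X_t$ by $(-1)^tX_t$ gives the same results for a band centred at $\pi$. The target in Theorem 4 is then the long-run variance $f(0)$. We do not treat several bands, or other target frequencies in the class $\mathcal F(\varepsilon)$.

## 6. Technical results and proofs

### 6.1 Proof of Lemma 1

Taking $n=1$ in (1) shows that $\Lambda'(-\infty)=0$ and $\Lambda'(+\infty)=1$. A shift-invariant event coincides almost surely with a past event and with a future event, so (Q) implies ergodicity. Put $u=t/n$ in (1) and let $n\to\infty$. This gives $|t\Lambda'(0\pm)-tp|\le\log Q$ for $\pm t>0$, and hence $\Lambda'(0\pm)=p$.

By dominated convergence, $\Theta$ is continuous, has limits $0$ and $1$, and equals $p$ at $0$. The process $1-C$ satisfies (Q), and its function $\Lambda$ is $u+\Lambda(-u)$. This proves the last assertion of the lemma.

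Suppose that $\Theta(\beta)=\Theta(\beta')$ with $0\le\beta<\beta'$. Then $\Lambda'(2\beta u)=\Lambda'(2\beta'u)$ for all $u>0$. Iteration gives $\Lambda'=p$ on $(0,\infty)$, which is false. For negative arguments, apply this to $1-C$. $\square$

### 6.2 Proof of Theorem 3

Write $z=x+iy$. Let $P_y(x)=y/(\pi(x^2+y^2))$ be the Poisson kernel, and let $k=-\partial_yP_y|_{y=1}$. The function $k$ is even and integrable, with Fourier transform $|\xi|e^{-|\xi|}$. In particular $\int k=0$.

The function $\Theta$ enters through the following lemma, whose proof is an instance of Littlewood's subordination method.

**Lemma 2.** *Let $g\ge0$ be integrable on $\mathbb R$ with $\int(k*g)_+\le\pi$, and let $U=P_1*g$. For every $\beta>0$,*

$$
\int\Lambda(2\beta U)\,dx\le2\beta\,\Theta(\beta)\int U\,dx.
$$

*Proof.* By scaling and monotone convergence, we may assume that $g\neq0$ and $\int(k*g)_+<\pi$. The function

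$$
\Phi(z)=\frac i\pi\int\frac{g(\xi)}{z+i-\xi}\,d\xi
$$

is bounded and analytic on $\{y\ge0\}$, and $\operatorname{Re}\Phi=P_{1+y}*g>0$. On the real axis $\partial_x\operatorname{Im}\Phi=k*g$, and $\int k*g=0$. So $\operatorname{Im}\Phi$ has oscillation less than $\pi$ on the axis, and hence on the half-plane. Also $\Phi(iy)\to0$ as $y\to\infty$. There is therefore $\theta\in(-\pi/2,\pi/2)$ such that $\Phi+i\theta$ takes its values in the half-strip $\{\operatorname{Re}>0,\ |\operatorname{Im}|<\pi/2\}$.

The function $\sinh$ maps this half-strip conformally onto the right half-plane. Put $\Psi=\sinh(\Phi+i\theta)$. In the right half-plane, $\operatorname{Re}\operatorname{arsinh}\zeta$ is harmonic with logarithmic growth. It is thus the Poisson integral of its boundary values at $\zeta=i\eta$, which are

$$
u_0(\eta)=\operatorname{arcosh}\max(|\eta|,1).
$$

Let $F(u)=\Lambda(2\beta u)$, which is convex with $0\le F(u)\le2\beta u$ for $u\ge0$. Let $H$ be the Poisson integral of $F\circ u_0$. By Jensen's inequality,

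$$
F(\operatorname{Re}\Phi)\le H\circ\Psi\le2\beta\operatorname{Re}\Phi .
$$

In particular $H\circ\Psi$ is bounded and harmonic, so

$$
\pi y\int P_y\,F(U)\,dx\le\pi y\,H(\Psi(iy)).\tag{5}
$$

Let $y\to\infty$ and put $c=\sin\theta$. The left side of (5) tends to $\int F(U)$. On the right side, $\Psi(iy)\to ic$ and $\pi y\operatorname{Re}\Psi(iy)\to\sqrt{1-c^2}\int U$. The right side therefore tends to $\int U$ multiplied by

$$
\frac{\sqrt{1-c^2}}\pi\int_{|\eta|>1}\frac{F(u_0(\eta))}{(\eta-c)^2}\,d\eta=\int_0^\infty F'(u)\,d_c(u)\,du,\qquad
d_c(u)=\frac{2\sqrt{1-c^2}}{\pi}\,\frac{\cosh u}{\cosh^2u-c^2}.
$$

The equality is an integration by parts. Each $d_c$ is a probability density on $(0,\infty)$, the ratio $d_c/d_0$ is non-increasing, and $F'$ is non-decreasing. Chebyshev's association inequality gives

$$
\int F'd_c\le\int F'd_0=2\beta\,\Theta(\beta).\qquad\square
$$

The next lemma turns a subharmonic weight into an eigenvalue bound. Weights with logarithmic poles at the sampling points are a known tool in interpolation theory (Berndtsson and Ortega-Cerdà, 1995). Here the maximum principle is enough.

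**Lemma 3.** *Let $0<a<b$, let $S\subset\mathbb Z$ be finite, and let $\varphi_1$ be continuous and subharmonic on $\mathbb C$. Suppose that*

$$
\varphi(z):=\varphi_1(z)+\sum_{s\in S}\log|z-s|\le\pi a|y|.
$$

*For $t\in S$ put $\varphi^*(t)=\varphi_1(t)+\sum_{s\ne t}\log|t-s|$. Then, for all $v\in\mathbb C^S$ and $t\in S$,*

$$
|v_t|\,e^{\varphi^*(t)}\le\frac{2\pi e^{2\pi}}{1-e^{-\pi(b-a)}}\Big(\int_{A_b}|\hat v|^2dm\Big)^{1/2}.
$$

*Proof.* Let $d^2=\int_{A_b}|\hat v|^2dm$ and

$$
R_\pm(z)=\sum_{s\in S}v_s\frac{e^{\pm i\pi b(z-s)}}{z-s}.
$$

Then $R_+(z)-R_-(z)=2\pi i\int_{A_b}\hat v(\lambda)e^{-iz\lambda}dm$, so $|R_+-R_-|\le2\pi d\,e^{\pi b|y|}$.

The functions $V_\pm=|R_\pm|e^\varphi$ extend continuously to $\mathbb C$, have subharmonic logarithms, and are bounded on the strip $|y|\le1$. Let $B$ be the larger of their suprema on $\mathbb R$, and put $\varrho=e^{-\pi(b-a)}$.

In the upper half-plane, $\log V_++\pi(b-a)y$ is subharmonic and bounded above. Hence $V_+\le\varrho B$ on the line $y=1$. In the same way $V_-\le\varrho B$ on $y=-1$. On both lines $|V_+-V_-|\le2\pi e^{2\pi}d$. The maximum principle in the strip now gives

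$$
B\le\varrho B+2\pi e^{2\pi}d.
$$

It remains to note that $V_+(t)=|v_t|e^{\varphi^*(t)}$. $\square$

We now prove the theorem, for $S\neq\emptyset$. Put $a=\Theta(\beta)$ and $M=hJ$. Let $\rho(x)=\rho_j$ on $((j-1)h,jh]$ and $\rho=0$ outside $(0,M]$. Put $W=(2\beta)^{-1}\int I(\rho)\,dx$.

*Step 1: a majorant.* We claim that some measurable $w$ satisfies

$$
0\le w\le W,\qquad k*w\ge\pi(P_1*\rho-a).\tag{6}
$$

The set $\{k*w-q:0\le w\le W,\ q\ge0\}\subset L^\infty(\mathbb R)$ is convex. It is weak-star closed, being the sum of a compact set and a closed cone. If it does not contain $\pi(P_1*\rho-a)$, the Hahn–Banach theorem gives $g\in L^1$ with

$$
\int g\,(k*w-q)<\pi\int g\,(P_1*\rho-a)
$$

for all such $w$ and $q$. Necessarily $g\ge0$ and $g\ne0$. Then $k*g\ne0$, and we may normalize $g$ so that $\int(k*g)_+=\pi$.

Take $q=0$ and $w=W1_{\{k*g>0\}}$. With $U=P_1*g$, we obtain $W<\int U(\rho-a)$. On the other hand $2\beta U\rho\le I(\rho)+\Lambda(2\beta U)$, so Lemma 2 gives

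$$
2\beta\int U(\rho-a)\le\int I(\rho)=2\beta W.
$$

This contradiction proves (6). Its second inequality holds everywhere, since both sides are continuous.

*Step 2: the weight.* Put $z^\#=x+i(|y|+1)$ and $\Delta=2h\log(M+1)$, and define

$$
\varphi_1(z)=\pi a|y|-\int\log|z^\#-\xi|\,\rho(\xi)\,d\xi-(P_{|y|+1}*w)(x)-\Delta .
$$

This function is continuous, even in $y$, and harmonic off the real axis. By (6),

$$
\partial_y\varphi_1(x,0+)=\pi a-\pi P_1*\rho+k*w\ge0.
$$

Hence it is subharmonic on $\mathbb C$.

The function $\xi\mapsto|S\cap(0,\xi]|-\int_0^\xi\rho$ is bounded by $h$ in absolute value and vanishes outside $(0,M)$. Integration by parts gives

$$
\Big|\sum_{s\in S}\log|z^\#-s|-\int\log|z^\#-\xi|\,\rho(\xi)\,d\xi\Big|\le h\int_0^M\frac{d\xi}{|z^\#-\xi|}\le\Delta.
$$

Since $|z-s|\le|z^\#-s|$ and $0\le w\le W$, it follows that $\varphi\le\pi a|y|$ and

$$
\varphi^*(t)\ge-W-2\Delta-\sum_{j\ge1}\log(1+j^{-2})\ge-W-2\Delta-2 .
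$$

Square the inequality of Lemma 3 and sum over $t\in S$. This gives $1/\mu_b(S)\le KMe^{2W+4\Delta}$. Since $2W=(h/\beta)\sum_jI(\rho_j)$, the theorem follows. $\square$

### 6.3 Proof of Proposition 1

*Step 1: an explicit vector.* Let $\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$. On $\Omega$ the principal square root satisfies $\operatorname{Re}\sqrt{1-z^2}\ge|\operatorname{Im}z|$. For $x,y\in(-1,1)$ put

$$
E(z,y)=1-zy+\sqrt{1-z^2}\sqrt{1-y^2},\qquad G(x,y)=\log\frac{E(x,y)}{|x-y|}.
$$

Here $G$ is the Green function of $\Omega$. Direct calculation gives $|E(z,y)|=|z-y|$ on both sides of the two slits, and

$$
0\le G(x,y)\le\log\frac2{|x-y|},\qquad G(0,y)=\operatorname{arcosh}\frac1{|y|},\qquad\partial_xG(x,y)=-\frac{\sqrt{1-y^2}}{(x-y)\sqrt{1-x^2}}.\tag{7}
$$

Given a set of integers $S$ with $0\in S\subset(-L,L)$, let $v_t$, for $t\in S$, be the residue at $t/L$ of

$$
H(z)=\frac{e^{-\pi bL\sqrt{1-z^2}}}{(1+\sqrt{1-z^2})^2}\prod_{s\in S}\frac{E(z,s/L)}{z-s/L}.
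$$

The vector $v$ is real, and $\hat v(\lambda)$ is the sum of the residues of $e^{i\lambda Lz}H(z)$. For $\lambda\in A_b$, this function is $O(|z|^{-2})$ at infinity and has modulus $|z|^{-2}$ on the slits. The residue theorem gives

$$
|\hat v(\lambda)|\le2/\pi\qquad(\lambda\in A_b).\tag{8}
$$

With $x=t/L$ we also have

$$
|v_t|=\frac{2(1-x^2)}{(1+\sqrt{1-x^2})^2}\exp\Big(\sum_{s\in S\setminus\{t\}}G(x,s/L)-\pi bL\sqrt{1-x^2}\Big).\tag{9}
$$

*Step 2: a rare configuration.* For an integer $h$, let $\nu(u)$ be the largest $j\in\{0,\dots,h\}$ that maximizes $e^{uj}\mathbb P(S_h=j)$. By (1),

$$
\big|u\nu(u)+\log\mathbb P(S_h=\nu(u))-h\Lambda(u)\big|\le\log(Q(h+1)).\tag{10}
$$

Thus $\nu/h$ is the right derivative of a convex function that tends to $\Lambda$ as $h\to\infty$. It is non-decreasing, and it converges to $\Lambda'$ almost everywhere. For fixed $h$ it equals $1$ for large $u$, because $\mathbb P(S_h=h)>0$.

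Put $\rho(y)=\nu(2\beta G(0,y))/h$. This profile is even, non-increasing in $|y|$, and equal to $1$ near $0$. The substitution $|y|=1/\cosh u$ shows that

$$
\int_{-1}^1\Lambda(2\beta G(0,y))\,dy=2\pi\beta\,\Theta(\beta),\qquad\lim_{h\to\infty}\int_{-1}^1\frac{\rho(y)\,dy}{\sqrt{1-y^2}}=\pi\Theta(\beta).
$$

Fix $h$ so large that

$$
c:=2\pi\beta(\Theta(\beta)-b)-\frac2h\log(Q^2(h+1))>0,\qquad\int_{-1}^1\frac{\rho(y)\,dy}{\sqrt{1-y^2}}>\pi b,\tag{11}
$$

and define

$$
w(x)=\int_{-1}^1G(x,y)\rho(y)\,dy-\pi b\sqrt{1-x^2}.
$$

Let $L=hJ$. Let $\mathcal A_L$ be the event that $C_0=1$ and that, for $1\le j<J$, the block $((j-1)h,jh]$ and its mirror image each contain exactly $h\rho(j/J)$ observed times. By (Q), (10), and the convergence of Riemann sums of monotone integrable functions,

$$
L^{-1}\log\mathbb P(\mathcal A_L)\ge c-2\beta w(0)+o(1).\tag{12}
$$

Since the left side is nonpositive, $w(0)>0$.

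On $\mathcal A_L$, apply Step 1 to $S=\mathcal O\cap[-L+h,L-h]$. For any choice of configurations in $\mathcal A_L$, the measures $L^{-1}\sum_{s\in S}\delta_{s/L}$ converge weakly to $\rho(y)\,dy$. The kernel $G$ is continuous off the diagonal of $[-1,1]^2$. By (7), the terms with $0<|s-t|\le\delta L$ contribute $O(L\delta\log(1/\delta))$ to the sum in (9), for small $\delta$. Hence, uniformly in $t$ and in the configuration,

$$
|v_t|\le e^{Lw(t/L)+o(L)},\qquad|v_0|=e^{Lw(0)+o(L)}.\tag{13}
$$

*Step 3: concentration at frequency $\pi$.* We first show that $w$ has a strict maximum at $0$. For $0<x<1$, $0<s<1$ and $x\ne s$, formula (7) gives

$$
\frac d{dx}\Big[\int_{-s}^sG(x,y)\,dy-\sqrt{1-x^2}\int_{-s}^s\frac{dy}{\sqrt{1-y^2}}\Big]=-\sqrt{1-x^2}\ \ \mathrm{p.v.}\!\int_{-s}^s\frac{dy}{(x-y)\sqrt{1-y^2}}.
$$

The last integral is positive if $x>s$. If $x<s$, the corresponding principal value over $(-1,1)$ vanishes, so the integral equals

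$$
\int_s^1\frac{2x\,dy}{(y^2-x^2)\sqrt{1-y^2}}>0.
$$

The bracket is therefore non-increasing on $[0,1]$, and by continuity this also holds for $s=1$. Now $\rho$ is a positive combination of the functions $1_{[-s,s]}$. By (11), $w$ is the sum of a non-increasing function on $[0,1]$ and a positive multiple of $\sqrt{1-x^2}$. Since $w$ is even, its maximum at $0$ is strict. By (13), for each $\delta'>0$,

$$
\sum_{|t|\ge\delta'L}v_t^2=o(\|v\|^2).\tag{14}
$$

For some fixed $\delta\in(0,1)$ and all large $L$, the set $S$ contains every integer of $[-R,R]$, where $R=\lfloor\delta L\rfloor$. For $|t|\le\delta L/2$ we can therefore write

$$
v_t=c_L\,\frac{(-1)^t\,e^{LV_L(t/L)}}{(R+t)!\,(R-t)!},
$$

where $c_L$ does not depend on $t$ and

$$
LV_L(x)=-\pi bL\sqrt{1-x^2}-2\log(1+\sqrt{1-x^2})+\sum_{s\in S}\log E(x,s/L)-\sum_{s\in S,\,|s|>R}\log|x-s/L|.
$$

On $[-\delta/2,\delta/2]$, the second derivatives $V_L''$ are uniformly bounded and $V_L$ converges to an even function. Hence $V_L'(0)\to0$. For $|t|\le\delta'L$ and small $\delta'$,

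$$
-\frac{v_{t+1}}{v_t}=\frac{R-t}{R+t+1}\,e^{O(\delta')+o(1)}=1+O(\delta')+o(1).
$$

Combining this with (14) and letting $\delta'\to0$, we get

$$
\int|1+e^{i\lambda}|^2|\hat v|^2dm=\sum_t(v_t+v_{t+1})^2=o(\|v\|^2).\tag{15}
$$

*Step 4: choice of $L$.* Choose $\sigma$ with $2\sigma w(0)>1$ and $\sigma(2\beta w(0)-c)<\beta$. This is possible because $c>0$. Take $L\sim\sigma|\log\varepsilon|$. For small $\varepsilon$, (8), (13) and (15) show that $v/\|v\|$ is a $(b,\varepsilon,\tau)$-filter on $\mathcal A_L$. By (12), $\mathbb P(\mathcal A_L)\ge\varepsilon^\beta$. Since $2L\le M_\varepsilon$, stationarity completes the proof. $\square$

### 6.4 Proof of Theorem 1

By the min–max principle we may take $f=1_{A_b}$. Let $M=M_\varepsilon$, and let $q_M$ be the multiple of $\cos^{4M}(\lambda/2)$ with $\int q_M\,dm=1$. Then $q_M=|\hat\phi|^2$ for a real unit vector $\phi$ supported in $[-M,M]$. For every fixed $\delta\in(0,\pi)$ and every $j$,

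$$
\int_{|\lambda|>\delta}q_M\,dm\le(4M+1)\cos^{4M}(\delta/2)=O(\varepsilon^j).\tag{16}
$$

*Upper bound.* Fix $0<\beta<\alpha$ and $b'\in(\Theta(\beta),b)$. By (1) and Chernoff's bound, $\mathbb P(S_h=j)\le Qe^{-hI(j/h)}$. Hence $\mathbb Ee^{hI(S_h/h)}\le Q(h+1)$. Apply Theorem 3 to the band $A_{b'}$, with $h=J=\lceil\sqrt{2M+1}\rceil$, and use (Q) to separate the blocks. This gives

$$
\mathbb E\,\mu_{b'}(\mathcal O\cap[-M,M])^{-\beta}\le e^{K\sqrt M\log M}=\varepsilon^{o(1)}.
$$

Call a window $[t-M,t+M]$ *bad* if its set of observed times has $\mu_{b'}\le3\varepsilon$. By Markov's inequality, a given window is bad with probability at most $\varepsilon^{\beta+o(1)}$.

We use the standard localization by sliding windows. Let $v$ be supported in $\mathcal O_N$ and vanish on all bad windows. Put $v^{(t)}_s=v_s\phi_{s-t}$, so that $\sum_t\|v^{(t)}\|^2=\|v\|^2$. For small $\varepsilon$, (16) gives

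$$
3\varepsilon\|v\|^2\le\sum_t\int_{A_{b'}}|\hat v^{(t)}|^2dm=\int|\hat v|^2\,(1_{A_{b'}}*q_M)\,dm\le\int_{A_b}|\hat v|^2dm+\varepsilon\|v\|^2 .
$$

Thus $\mathcal N_N(\varepsilon)$ is at most the number of points of $[1,N]$ covered by bad windows. Its expectation is at most $N(2M+1)\varepsilon^{\beta+o(1)}$, uniformly in $N$. Since $\beta<\alpha$ is arbitrary, the upper bound follows.

*Lower bound.* Fix $\beta>\alpha$ and cut $[1,N]$ into blocks of length $M_{\varepsilon/2}$. Let $n$ be the number of blocks whose observed times support a $(b,\varepsilon/2,1)$-filter. Choose one filter in each. These vectors are orthonormal, and the compression of $T_b(\mathcal O_N)$ to their span has trace at most $n\varepsilon/2$. At least $n/2$ of its eigenvalues are therefore at most $\varepsilon$, and interlacing gives $\mathcal N_N(\varepsilon)\ge n/2$. By Proposition 1,

$$
\mathbb En\ge\lfloor N/M_{\varepsilon/2}\rfloor(\varepsilon/2)^\beta,
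$$

which proves the lower bound.

*The smallest eigenvalue.* Let $\varepsilon=N^{-r}$. If $r\alpha<1$, take $\beta>\alpha$ with $r\beta<1$. By binomial domination, $\mathbb P(n=0)$ is summable in $N$. If $r\alpha>1$, the upper bound shows that $\mathbb P(\mu_N\le N^{-r})$ is summable along $N=2^j$. The Borel–Cantelli lemma and the monotonicity of $\mu_N$ complete the proof. $\square$

### 6.5 Proof of Theorem 2

The error $\mathcal E(f)$ is non-decreasing and homogeneous in $f$. We may therefore take $1/f=1+\varepsilon^{-1}1_{A_b^c}$.

For $D\subset\mathbb Z$, let $\sigma_t^2(D)$ be the error of the best linear approximation of $X_t$ from $(X_s)_{s\notin D}$. In $L^2(f\,dm)$, the orthogonal complement of $\{e^{is\lambda}:s\notin D\}$ is $\{\hat v/f:v\in\ell^2(D)\}$. This gives the classical duality formula

$$
\sigma_t^2(D)=\sup\Big\{|v_t|^2:\ v\in\ell^2(D),\ \int|\hat v|^2f^{-1}dm\le1\Big\}.
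$$

So $\sigma_t^2(D)$ increases with $D$ and is continuous along increasing unions. For finite $D$, the sum $\sum_t\sigma_t^2(D)$ is the trace of the inverse of the matrix of $\int|\hat v|^2f^{-1}dm$ on $\mathbb C^D$. After conjugation by the signs $(-1)^t$, that matrix is $\mathrm{Id}+\varepsilon^{-1}T_{1-b}(D)$.

Let $D=\mathbb Z\setminus\mathcal O$ and $D_N=D\cap[1,N]$. By stationarity, for every $n$,

$$
(N-2n)\,\mathbb E\,\sigma_0^2(D\cap[-n,n])\le\mathbb E\sum_t\sigma_t^2(D_N)\le N\mathcal E(f).
$$

Letting $N\to\infty$ and then $n\to\infty$, we obtain

$$
\mathcal E(f)=\lim_{N\to\infty}\frac1N\,\mathbb E\sum_i\frac{\varepsilon}{\varepsilon+\mu_i},\tag{17}
$$

where the $\mu_i$ are the eigenvalues of $T_{1-b}(D_N)$.

Suppose that $b<p$. By Lemma 1, Theorem 1 applies to $1-C$ and the bandwidth $1-b$, with exponent $\alpha_-$. For $0\le\beta\le1$ we have $\varepsilon/(\varepsilon+\mu_i)\le(\varepsilon/\mu_i)^\beta$. So (3) gives $\mathcal E(f)\le K\varepsilon^\beta$ whenever also $\beta<\alpha_-$. Conversely, each term in (17) is at least $\varepsilon/2$, and it is at least $1/2$ if $\mu_i\le\varepsilon$. Hence

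$$
\mathcal E(f)\ge\tfrac12\max\{(1-p)\varepsilon,\ \varepsilon^{\alpha_-+o(1)}\}.
$$

This proves both assertions for $b<p$. If $b\ge p$, compare with a bandwidth $b'<p$ and let $b'\uparrow p$. Since $\mathcal E(f)\le1$, we get $\mathcal E(f)=\varepsilon^{o(1)}$. $\square$

### 6.6 Proof of Theorem 4

*Lower bounds.* For $0<\tau\le1$, consider the Gaussian processes with spectral densities $1_{A_b}+\varepsilon_j1_{A_b^c}$, where $\varepsilon_0=\varepsilon/2$ and $\varepsilon_1=(1+\tau)\varepsilon/2$. Both belong to $\mathcal F_0(\varepsilon)$.

Given $C$, the two covariance matrices of the data commute. Their eigenvalues are $\mu_i+\varepsilon_j(1-\mu_i)$, where the $\mu_i$ are now the eigenvalues of $T_b(\mathcal O_N)$. The ratios of corresponding eigenvalues are $1+\delta_i$, with $0\le\delta_i\le\tau\min(1,\varepsilon/\mu_i)$.

Take any $\beta\in(0,\kappa)$ if $\kappa>0$, and $\beta=0$ otherwise. The Kullback–Leibler divergence between the two laws of the data is

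$$
\frac12\,\mathbb E\sum_i\big(\delta_i-\log(1+\delta_i)\big)\le\tau^2\varepsilon^\beta\,\mathbb E\sum_i\mu_i^{-\beta}\le K\tau^2N\varepsilon^\beta .
$$

The last step uses (3), and is trivial when $\beta=0$. Choose $\tau=\min\{1,(KN\varepsilon^\beta)^{-1/2}\}$. By Pinsker's inequality, the total variation distance is at most $2^{-1/2}$. The two-point bound then gives $\mathcal R_N(\mathcal F_0(\varepsilon))\ge\tau/K$. Taking $\beta$ close to $\kappa$ proves the lower bounds in (a) and (b).

*A variance bound.* For the upper bounds we may assume $r\kappa<1$, since the estimator $0$ has relative error at most $1$. Let $\mathbf X=(X_1,\dots,X_N)^T$, with covariance matrix $\Gamma\le\mathrm{Id}$. For every real symmetric $B$,

$$
\operatorname{Var}(\mathbf X^TB\mathbf X)\le(2+K_4)\operatorname{tr}(B\Gamma B\Gamma).\tag{18}
$$

Indeed, $\mathbf X^TB\mathbf X=\sum\tilde B_{ij}\xi_i\xi_j$ with $\sum\tilde B_{ij}^2=\operatorname{tr}(B\Gamma B\Gamma)$. Its variance is

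$$
2\sum\tilde B_{ij}^2+\sum\tilde B_{ij}\tilde B_{kl}\operatorname{cum}(\xi_i,\xi_j,\xi_k,\xi_l).
$$

By Schur's test, the second sum is at most $K_4\sum\tilde B_{ij}^2$. The same estimate justifies the infinite sums.

Let $M=M_\varepsilon$ and $N_\ell=\sum_{t=1}^{N-\ell}C_tC_{t+\ell}$. Parzen's estimator for a centred series is

$$
\tilde\gamma(\pm\ell)=N_\ell^{-1}\sum_{t=1}^{N-\ell}C_tC_{t+\ell}X_tX_{t+\ell}.
$$

For an even trigonometric polynomial $g=\sum g_\ell e^{i\ell\lambda}$, the integrated Parzen periodogram is $\tilde J(g)=\sum g_\ell\tilde\gamma(\ell)$.

By (Q), $C$ stochastically dominates an i.i.d. Bernoulli$(p/Q)$ sequence. So $N_\ell\ge N/K$ for all $\ell\le3M$, outside an event whose probability is smaller than every power of $N$. We project all estimators onto $[0,\varepsilon]$ and set them to $0$ on such exceptional events, which may then be ignored. By (18), if $g$ has degree at most $3M$,

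$$
\mathbb E(\tilde J(g)\mid C)=\int gf\,dm,\qquad\operatorname{Var}(\tilde J(g)\mid C)^{1/2}\le\frac{KM}{\sqrt N}\int|g|\,dm.\tag{19}
$$

*The case $\kappa=2$.* Take $\hat f=\tilde J(q_M(\cdot-\pi))$. By (16), its conditional bias is $o(\varepsilon)$ uniformly on $\mathcal F(\varepsilon)$, and is smaller than every power of $N$ on $\mathcal F_0(\varepsilon)$. By (19), its conditional standard deviation divided by $\varepsilon$ is at most $N^{-(1-2r)/2+o(1)}$. This proves (a) and (b) in this case.

*The case $\kappa<2$.* Fix a small $\tau>0$, a number $\beta>\kappa$ with $r\beta<1$, and $b'\in(b,\Theta(\beta))$. Cut $[1,N]$ into blocks of length $M$. In each block whose observed times support a $(b',\varepsilon,\tau)$-filter, choose one. Call these filters $v^1,\dots,v^n$, in time order. By Proposition 1 and binomial domination,

$$
n\ge\frac{N\varepsilon^\beta}{KM},\tag{20}
$$

outside an event whose probability is smaller than every power of $N$. Put

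$$
Z_i=\sum_tv^i_tX_t,\qquad\omega=\frac1n\sum_{i=1}^n|\hat v^i|^2,\qquad\chi=1_{A_{(b+b')/2}}*q_M .
$$

The $Z_i$ involve only observed values. The polynomial $\chi$ has degree at most $2M$, and $0\le\chi\le1$. By (16), both $1-\chi$ on $A_b$ and $\chi$ off $A_{b'}$ are uniformly smaller than every power of $N$. For large $N$ it follows that

$$
f\le\chi+\varepsilon,\qquad\int\chi|\hat v^i|^2dm\le2\varepsilon .\tag{21}
$$

Our estimator is

$$
\hat f=\frac{n^{-1}\sum_iZ_i^2-\tilde J(\chi\omega)}{\int(1-\chi)\,\omega\,dm}.
$$

Parzen's periodogram is used here only to subtract the residual leakage. The denominator is at least $1-2\varepsilon$. By (19), the conditional bias of $\hat f$ is

$$
\frac{\int(1-\chi)\,\omega\,(f-f(\pi))\,dm}{\int(1-\chi)\,\omega\,dm}.
$$

The contribution of $A_b$ is smaller than every power of $N$. The contribution of $A_b^c$ vanishes on $\mathcal F_0(\varepsilon)$. On $\mathcal F(\varepsilon)$ it is at most $4\tau\varepsilon$ in absolute value, as one sees by splitting the integral at $|\lambda|=\pi-\tau$.

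The matrix with entries $\int\chi\,\hat v^i\,\overline{\hat v^j}\,dm$ vanishes for $|i-j|>2$, and by (21) its entries are bounded by $2\varepsilon$. Using (21) again, the conditional covariance matrix of $(Z_i)$ has norm at most $11\varepsilon$. Hence (18) gives

$$
\operatorname{Var}\Big(n^{-1}\sum_iZ_i^2\,\Big|\,C\Big)\le K\varepsilon^2/n.
$$

Together with (19), (20) and (21), this yields

$$
\varepsilon^{-1}\operatorname{Var}(\hat f\mid C)^{1/2}\le\frac K{\sqrt n}+\frac{KM}{\sqrt N}\le N^{-(1-r\beta)/2+o(1)}.
$$

Letting $\tau\downarrow0$ proves (a), and letting $\beta\downarrow\kappa$ proves (b). $\square$

## 7. Examples

### 7.1 Independent deletions

If the $C_t$ are i.i.d., then $Q=1$ and $\Lambda(u)=\log(1-p+pe^u)$. The substitution $e^{-u}=\tan(\pi x/4)$ turns (2) into the formula of the introduction. For $p=1/2$,

$$
\Theta(-1)=\frac12-\frac1\pi\approx0.182,\qquad\Theta(2)=\frac12+\frac{\sqrt2}{\pi}\log(1+\sqrt2)\approx0.897 .
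$$

Thus, with half of the values missing, a signal occupying one fifth of the frequencies already has unbounded noise amplification under optimal linear interpolation. Yet a flat noise floor beside a signal occupying four fifths of the frequencies can still be measured at a level below $N^{-1/2}$ by a power of $N$.

### 7.2 Markov gaps

Condition (Q) holds for every $\{0,1\}$-valued function of a stationary finite Markov chain with positive transition probabilities. Consider the symmetric two-state chain that keeps its state with probability $q\in(1/2,1)$, and put $\vartheta=(1-q)/q$. Here $p=1/2$. The Perron root of the tilted transition matrix gives

$$
\Lambda'(u)=\frac12+\frac{\sinh(u/2)}{2\sqrt{\sinh^2(u/2)+\vartheta^2}},\qquad\Theta(-1)=\frac12-\frac{\arccos\vartheta}{\pi\sqrt{1-\vartheta^2}} .
$$

As the gaps become longer, $\vartheta\to0$ and $\Theta(-1)\to0$. By dominated convergence, $\Theta(2)\to1$. So, with the proportion of missing values fixed, strong clustering makes the range of stable interpolation arbitrarily small, while the level $N^{-1/2}$ can be improved for bandwidths arbitrarily close to $1$.
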